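# DaB: Agnostic Query Learning of Halfspaces under Every Log-Concave Distribution via Denoising

Claude

*Autonomous unpublished manuscript*

## Abstract

Halfspaces can be learned to error $\mathrm{opt}+\varepsilon$ under any log-concave distribution on $\mathbb R^d$, but the exponent of $d$ in the running time grows with $1/\varepsilon$. Label queries are known to remove this dependence for the Gaussian, by an argument that relies on the independence of orthogonal directions. We present **Denoise-and-Branch (DaB)**, which needs no independence. For arbitrary labels and any isotropic log-concave distribution given by a density oracle, DaB returns a halfspace of error $\mathrm{opt}+\varepsilon$ in time $\mathrm{poly}(d)\,2^{\tilde O(\kappa/\varepsilon^4)}$, where $\kappa$ is the Poincaré constant. It makes $d\cdot\mathrm{poly}(\kappa/\varepsilon)$ nonadaptive queries. A preprocessing stage eliminates $\kappa$ and gives time $f(\varepsilon)\,\mathrm{poly}(d)$ for every such distribution, unconditionally. The main algorithm extends to arbitrary functions of $k$ halfspaces.

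## 1 Introduction

Learning a halfspace from adversarially labeled data is a basic problem of learning theory. It is believed to be intractable over arbitrary distributions, so positive results restrict the distribution of the examples. Log-concavity is the standard restriction that permits dependent coordinates. It covers Gaussians, their convex truncations, and uniform distributions on convex bodies.

Under this restriction, polynomial regression achieves error $\mathrm{opt}+\varepsilon$ in time $d^{f(\varepsilon)}$ [12]. If the learner sees only random examples, statistical-query and lattice-based lower bounds show that the exponent must grow with $1/\varepsilon$, even for the Gaussian [7, 8].

Feldman [9] and Gopalan, Kalai and Klivans [10] asked whether label queries help. Diakonikolas, Kane, Kontonis, Tzamos and Zarifis [5] answered yes for the Gaussian, with running time $\mathrm{poly}(d)\,2^{\mathrm{poly}(1/\varepsilon)}$. To our knowledge, no algorithm with a fixed exponent of $d$ was known for general log-concave distributions, with or without queries.

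**Our Approach.** The Gaussian algorithm discards the directions along which the smoothed label hardly varies, and uses independence to treat them as noise. That justification fails in general. For a uniform point of the triangle $\{|x_1|\le x_2\le1\}$, the coordinates are uncorrelated and the label $\mathrm{sign}(|x_1|-1/2)$ is constant along $x_2$. Nevertheless, $x_2$ carries information about the label.

We instead look at how probability mass has to *move* to make an example independent of its label. Repeatedly adding noise and denoising produces such a movement, and its vector field can be estimated with queries. An entropy argument bounds the average length of the field without reference to $d$. If the unknown part of the target direction does not yet behave like independent noise, the field has a noticeable component along it. A short sequence of guesses among sampled field directions therefore finds a hypothesis that competes with the target.

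**Contributions.**

1. **Dimension reduction without independence.** For any distribution with a Poincaré inequality and a denoising oracle, we compute a list of linear maps whose size is bounded independently of $d$. With high probability, one of them simulates a given unknown $k$-dimensional projection for all bounded Lipschitz losses (Theorem 4).
2. **A proper agnostic learner.** Under log-concave distributions, we learn functions of $k$ halfspaces in time $\mathrm{poly}(d)\,2^{\tilde O(\kappa k^7/\varepsilon^4)}$ (Theorem 5).
3. **A fixed exponent for every log-concave distribution.** We learn halfspaces properly in time $f(\varepsilon)\,\mathrm{poly}(d)$, with no assumption on $\kappa$ (Theorem 6).

## 2 Background

We define the learning model (§2.1), collect the facts we use about log-concave distributions (§2.2), and describe the Markov chain that generates our queries (§2.3).

### 2.1 Agnostic Learning with Queries

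Let $(X,L)\sim\mathcal D$, where $X\in\mathbb R^d$ has law $\mu$ and the label $L$ takes one of $q$ values. A **query** at $x$ returns a draw from the conditional law of $L$ given $X=x$. This law is arbitrary, so the labels may be any measurable function chosen by an adversary.

Write $\mathrm{err}(h)=\Pr[h(X)\ne L]$, and let $\mathrm{opt}$ be its infimum over a class of classifiers. A learner is **proper** if its output belongs to that class. Halfspaces have arbitrary thresholds and include the two constant classifiers. We count real arithmetic operations and oracle calls at unit cost. The Euclidean norm is $|\cdot|$ and the Frobenius norm is $\|\cdot\|_F$.

### 2.2 Log-Concavity and the Poincaré Inequality

Throughout, $\mathbb EX=0$, $\mathrm{Cov}(X)\preceq I$, and $\kappa\ge1$ is a known number such that
$$\mathrm{Var}\,h(X)\le\kappa\,\mathbb E|\nabla h(X)|^2\quad\text{for all smooth Lipschitz }h.\tag{1}$$

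The distribution is *isotropic* if $\mathrm{Cov}(X)=I$. This is only a normalization, since our concept classes are affine invariant. Isotropic log-concave distributions have the following properties.

- **(F1)** Every orthogonal projection of $X$ is isotropic and log-concave in its range [18].
- **(F2)** For every unit vector $v$, the density of $v\cdot X$ is at most $1$, and $\Pr[|v\cdot X|>s]\le e^{1-s}$ [18].
- **(F3)** Inequality (1) holds with $\kappa=C\ln(2d)$ for an absolute constant $C$ [15].

Kannan, Lovász and Simonovits [14] conjectured that an absolute constant suffices in (F3). Our proofs need only (F3).

### 2.3 The Denoising Chain

Fix $\sigma\in(0,1]$ and let $Y=X+\sigma Z$, where $Z\sim N(0,I)$ is independent of $(X,L)$. A **denoising oracle** takes $y$ and returns a fresh draw of $(X,L)$ conditioned on $Y=y$.

To implement it, sample from the density proportional to $\mu(x)e^{-|x-y|^2/2\sigma^2}$ and query the label. For log-concave $\mu$ with a density oracle, this takes polynomial time (Appendix A).

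A **path** from a root $X_0$ alternates the steps
$$Y_j=X_j+\sigma Z_j,\qquad (X_{j+1},L_{j+1})\sim\mathrm{Denoise}(Y_j),$$
with independent standard Gaussians $Z_j$. If $X_0\sim\mu$, the path is stationary.

## 3 Related Work

**Learning from Random Examples.** Polynomial regression and moment matching handle log-concave distributions with an exponent that depends on $\varepsilon$ [12, 13]. Polynomial time is possible for the weaker guarantee $O(\mathrm{opt})+\varepsilon$ [1].

**Learning with Queries.** Queries add no power to distribution-free agnostic learning [9]. For noiseless labels on the uniform hypercube, they allow functions of $k$ halfspaces to be learned in time $(d/\varepsilon)^{O(k)}$ [11].

**Sampling and Transport.** The denoising chain is the proximal sampler of [16], whose convergence under (1) is proved in [2]. Lemma 1 is a discrete-time form of the classical representation of covariances through a Poisson equation, which also underlies [3]. Lemma 2 follows Otto and Villani's idea of bounding transport by entropy dissipation [19]. Branching over perceptron-like updates appears in work on large-margin halfspaces [6].

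**Relation to the Gaussian Algorithm.** The closest work is [5]. We take two ideas from it: estimating smoothed gradients with queries (see also [4]), and absorbing independent noise into a threshold. In [5], the discarded directions are independent of the retained ones because the distribution is Gaussian. Here the algorithm has to achieve approximate independence, which it does by recomputing a field for each current guess.

The same paper shows that a proper learner running in time $\mathrm{poly}(d/\varepsilon)$ would refute the Small-Set Expansion Hypothesis. Under that hypothesis, our dependence on $1/\varepsilon$ cannot be made polynomial.

## 4 Method: Denoise-and-Branch

### 4.1 Overview

Suppose the target depends on $WX$, where $W\in\mathbb R^{k\times d}$ is unknown and $\|W\|_F^2\le k$. Call $\psi(z,l)$ a **loss** if it takes values in $[0,1]$ and is $1$-Lipschitz in $z\in\mathbb R^k$. Let $\tilde X\sim\mu$ be independent of $(X,L)$. The **discrepancy** of a guess $A\in\mathbb R^{k\times d}$ is
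$$\Delta(W,A)=\sup_\psi\Big|\mathbb E\psi(WX,L)-\mathbb E\psi\big(AX+(W-A)\tilde X,\,L\big)\Big|.\tag{2}$$

If $\Delta(W,A)$ is small, a random shift of $AX$ predicts about as well as $WX$, and hence so does some fixed shift. This can happen even when $A$ is far from $W$.

**Roadmap.** We express covariances through a vector field (§4.2) and bound the length of that field (§4.3). We then show how a large discrepancy yields a step toward $W$ (§4.4), and count the cost of trying all steps (§4.5).

### 4.2 Covariance as a Flow

Fix a path length $T$. For a square-integrable function $F(X,L)$, define
$$u_F(x)=\sigma\,\mathbb E\Big[Z_0\sum_{j=1}^TF(X_j,L_j)\ \Big|\ X_0=x\Big]\in\mathbb R^d.\tag{3}$$
Each path from $x$ gives an unbiased estimate of $u_F(x)$.

**Lemma 1 (Covariance identity).** *Let $B\in\mathbb R^{k\times d}$ satisfy $\|B\|_F^2\le k$. Let $g\in C^2(\mathbb R^k)$ satisfy $|g|\le1$, $|\nabla g|\le1$ and $\|\nabla^2g\|_{\rm op}\le\beta$, where $\beta\ge1$. Then*
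$$\Big|\mathrm{Cov}\big(F,g(BX)\big)-\mathbb E\big\langle\nabla g(BX),Bu_F(X)\big\rangle\Big|\le\|F\|_2\Big(3\sigma\beta k\sqrt\kappa+e^{-\sigma^2T/2\kappa}\Big).$$

The field does not depend on $B$ or $g$, and $F$ need not be smooth. The proofs for this section are in Appendix B.

### 4.3 The Flow Has Dimension-Free Length

Let $C=C(X,L)$ be any statistic with at most $m$ values. Write $u_c$ for the field of the indicator $\mathbf 1[C=c]$. In this case the sum in (3) counts the visits of the path to the value $c$.

**Lemma 2 (Length bound).**
$$\sum_c\mathbb E|u_c(X)|\le\Lambda:=\sigma\sqrt{2T\ln m}.$$

**Intuition.** The value of $C$ at time $j$ can bias the initial noise $Z_0$ only if it carries information about $Z_0$. These amounts of information telescope over $j$, and their total is at most $\ln m$.

### 4.4 Branching Search

Fix a target discrepancy $\gamma\in(0,1/2)$. Put $R=8\sqrt{k/\gamma}$, and let $\rho$ round a point of $\mathbb R^k$ to a nearest point of the grid
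$$\Gamma=\tfrac{\gamma}{8\sqrt k}\,\mathbb Z^k\cap[-R-1,R+1]^k.$$
For a guess $A$, we use the statistic $C_A(x,l)=(\rho(Ax),l)$. It has $m=q|\Gamma|$ possible values, where $k/\gamma\le m\le q(k/\gamma)^{O(k)}$.

The chain and step parameters are
$$\sigma=\frac{\gamma^2}{192k^{3/2}\sqrt{\kappa m}},\qquad T=\Big\lceil\frac{2\kappa}{\sigma^2}\ln\frac{8\sqrt m}\gamma\Big\rceil,\qquad \eta=\frac{\gamma}{8\Lambda\sqrt k},\qquad H=\Big\lfloor\frac k{\eta^2}\Big\rfloor+1.$$
The sampling parameters are
$$p=\frac{\gamma}{16m\sqrt k\,T},\qquad \tau=\frac\gamma{32m\sqrt k},\qquad n=\Big\lceil\frac{\ln(40H)}p\Big\rceil,\qquad N=\Big\lceil\frac{40HdT^2}{\tau^2}\Big\rceil.$$
For a given $\kappa$, only $N$ depends on $d$.

> **Algorithm 1: Denoise-and-Branch**
>
> Start with $\mathcal A_0=\{0\}$. For $h=1,\dots,H$:
>
> 1. Draw $n$ fresh roots from $\mu$. From each root, run $N$ independent paths of length $T$.
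> 2. For every $A\in\mathcal A_{h-1}$, root $x$ and value $c$, let $\hat u$ be the average, over the paths from $x$, of
> $$\sigma Z_0\cdot\#\{1\le j\le T:\ C_A(X_j,L_j)=c\}.$$
> 3. For each such $\hat u\ne0$, add the children $A\pm\eta\,e_i\hat u^\top/|\hat u|$, $i\in[k]$, to $\mathcal A_h$. Here $e_i$ is the $i$th basis vector of $\mathbb R^k$.
>
> Return $\mathcal A=\mathcal A_0\cup\dots\cup\mathcal A_H$.

All guesses in a round share the same paths. The query points depend neither on the guesses nor on earlier labels.

**Lemma 3 (Progress).** *Fix $W,A$ with $\|W\|_F^2\le k$, $\|W-A\|_F^2\le k$ and $\Delta(W,A)>\gamma$. With probability at least $1-1/(20H)$ over one round, some child $A'$ of $A$ satisfies*
$$\|W-A'\|_F^2\le\|W-A\|_F^2-\eta^2.$$

### 4.5 Complexity Analysis

**Theorem 4 (Candidate list).** *Assume (1), sample access to $\mu$, and a denoising oracle. Put*
$$\mathcal K=\kappa k^2\gamma^{-2}\ln^2(m)\ln(\kappa m).$$
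*Algorithm 1 makes $d\,(\kappa m)^{O(1)}$ oracle calls, takes $d^2e^{O(\mathcal K)}$ further time, and returns $e^{O(\mathcal K)}$ matrices. For each fixed $W$ with $\|W\|_F^2\le k$, with probability at least $0.95$ some $A\in\mathcal A$ has $\Delta(W,A)\le\gamma$.*

Theorem 4 does not require log-concavity.

## 5 Learning Guarantees

In this section $\mu$ is isotropic, log-concave and given by a density oracle, and $L\in\{\pm1\}$ is arbitrary. A function of $k$ halfspaces has the form
$$x\mapsto\Phi\big(\mathrm{sign}(w_1\cdot x-\theta_1),\dots,\mathrm{sign}(w_k\cdot x-\theta_k)\big).$$
The Boolean function $\Phi$ may be fixed in advance, as for intersections, or unrestricted.

**Theorem 5 (Proper agnostic learning).** *For $\varepsilon\in(0,1/2)$, functions of $k$ halfspaces can be properly learned to error $\mathrm{opt}+\varepsilon$, with probability at least $0.9$, in time*
$$\mathrm{poly}(d)\cdot\exp\!\big(O(\kappa k^7\varepsilon^{-4}\log^3(\kappa k/\varepsilon))\big).$$
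*The learner makes $d\,\kappa^{O(1)}(k/\varepsilon)^{O(k)}$ nonadaptive queries.*

For one halfspace and bounded $\kappa$, this has the same form as the Gaussian bound of [5]. Substituting the logarithmic bound (F3), however, would put $1/\varepsilon$ back into the exponent of $d$. We avoid this by first reducing to a subspace of polylogarithmic dimension. On that subspace, (F3) gives a Poincaré constant of order $\log\log d$ for fixed $\varepsilon$.

**Theorem 6 (Every log-concave distribution).** *There are an absolute constant $c$ and a computable function $f$ such that, under every isotropic log-concave distribution, halfspaces can be properly learned with queries to error $\mathrm{opt}+\varepsilon$, with probability at least $3/4$, in time $f(\varepsilon)\,d^{\,c}$.*

The proofs are in Appendices B and C. Repetition and validation raise either success probability to $1-\delta$, at a cost polynomial in $\log(1/\delta)$.

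*Table 1: Learning one halfspace to error $\mathrm{opt}+\varepsilon$. The function $f$ differs between rows.*

| Method | Distribution | Queries | Proper | Time |
|---|---|---|---|---|
| Polynomial regression [12] | Log-concave | No | No | $d^{f(\varepsilon)}$ |
| Influence PCA [5] | Gaussian | Yes | Yes | $\mathrm{poly}(d)\,2^{\mathrm{poly}(1/\varepsilon)}$ |
| Theorem 5 | Log-concave | Yes | Yes | $\mathrm{poly}(d)\,2^{\tilde O(\kappa/\varepsilon^4)}$ |
| Theorem 6 | Log-concave | Yes | Yes | $\mathrm{poly}(d)\,f(\varepsilon)$ |

## 6 Conclusion

With label queries, proper agnostic learning of halfspaces is fixed-parameter tractable in the accuracy under every log-concave distribution. A Poincaré inequality and the ability to denoise replace the independence used in the Gaussian case.

**Limitations and Future Work.** The learner must be able to denoise, and we do not show that unlabeled samples alone suffice for this. We have not optimized the exponents in Theorem 5, and for intersections its dependence on $k$ is worse than that of the improper Gaussian learner of [5]. The function $f$ in Theorem 6 grows like an iterated exponential. Any bound $\kappa=O((\log d)^{1-a})$ with $a>0$ improves it to $2^{\mathrm{poly}(1/\varepsilon)}$, by Theorem 5 and Young's inequality. We leave open whether an improper learner can run in time $\mathrm{poly}(d/\varepsilon)$ under every log-concave distribution.

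## Appendix A: Sampling Details

We use the following standard form of log-concave sampling [17, 18]. Suppose a log-concave density can be evaluated up to normalization, has second moment at most $P$, and is within a factor $e^P$ of its supremum on a known ball of radius $1/P$. Then it can be sampled within total variation distance $\xi$ in time $\mathrm{poly}(d,P,1/\xi)$.

We apply this to $\mu$ and to $\mu(x)e^{-|\Pi x-y|^2/2\sigma^2}$. Here $\Pi$ is the identity or, in Appendix C, an orthogonal projection.

On the ball of radius $1/9$ about the origin, $\mu$ is within a factor $2^{O(d)}$ of its supremum [18, Theorem 5.14]. The Gaussian factor changes this ratio by at most $e^{(|y|+1)^2/2\sigma^2}$.

Suppose an algorithm makes $M$ calls. With exact sampling, every path is stationary, so at each call both $|y|^2$ and the conditional second moment have expectation at most $2d$. By Markov's inequality, they are $O(Md)$ at all calls, except with probability $0.005$.

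Take $\xi=0.005/M$ and couple each approximate draw with an exact one. The two executions then agree with probability at least $0.99$, whatever the labels are. Each call takes time $\mathrm{poly}(d,M,1/\sigma)$.

## Appendix B: Proofs

### Proof of Lemma 1

Let $\nu$ be the law of $Y$, and define $KF(y)=\mathbb E[F(X,L)\mid Y=y]$. Its adjoint is $K^*\varphi(x)=\mathbb E\varphi(x+\sigma Z)$. Thus $Q=KK^*$ is a positive semidefinite contraction on $L^2(\nu)$, and
$$\langle(I-Q)\varphi,\chi\rangle_\nu=\mathbb E\,\mathrm{Cov}\big(\varphi(Y),\chi(Y)\mid X\big).\tag{4}$$
Write $\mathcal E(\varphi)=\langle(I-Q)\varphi,\varphi\rangle_\nu$.

*Spectral gap.* For bounded $\varphi$, we have $\nabla K^*\varphi(x)=\sigma^{-1}\mathbb E[Z\varphi(x+\sigma Z)]$. The coordinates of $Z$ are orthonormal and have mean zero, so Bessel's inequality gives
$$|\nabla K^*\varphi(x)|^2\le\sigma^{-2}\,\mathrm{Var}(\varphi(Y)\mid X=x).$$
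By the law of total variance and (1),
$$\mathrm{Var}_\nu\varphi=\mathcal E(\varphi)+\mathrm{Var}_\mu(K^*\varphi)\le(1+\kappa/\sigma^2)\,\mathcal E(\varphi).$$
This extends to $L^2(\nu)$ by density. Hence $0\preceq Q\preceq(1-\lambda)I$ on mean-zero functions, where $\lambda=\sigma^2/2\kappa$.

*The identity.* Subtracting $\mathbb EF$ from $F$ changes neither $u_F$ nor the covariance, and does not increase $\|F\|_2$. So assume $\mathbb EF=0$.

Put $G(x)=g(Bx)$ and $\varphi=\sum_{j=0}^{T-1}Q^jKF$. Since $\mathbb E[F(X_j,L_j)\mid Y_0]=(Q^{j-1}KF)(Y_0)$, we have
$$u_F(x)=\sigma\,\mathbb E[Z\varphi(x+\sigma Z)].$$
Also $(I-Q)\varphi=(I-Q^T)KF$. Therefore
$$\mathrm{Cov}(F,G(X))=\mathbb E\big[F\,(G(X)-G(Y))\big]+\langle Q^TKF,G\rangle_\nu+\langle(I-Q)\varphi,G\rangle_\nu.$$
The first term has absolute value at most $\sigma\sqrt k\,\|F\|_2$. The second has absolute value at most $e^{-\lambda T}\|F\|_2$.

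For the third term, use (4) and expand
$$G(Y)=G(X)+\sigma\langle\nabla g(BX),BZ\rangle+r,\qquad |r|\le\tfrac12\beta\sigma^2|BZ|^2.$$
The term $G(X)$ contributes nothing to the conditional covariance. The linear term contributes exactly $\mathbb E\langle\nabla g(BX),Bu_F(X)\rangle$. By Cauchy–Schwarz, $r$ contributes at most $\mathcal E(\varphi)^{1/2}\|r\|_2$ in absolute value.

Since $\mathbb E|BZ|^4\le3k^2$, we have $\|r\|_2\le\frac{\sqrt3}2\beta\sigma^2k$. Moreover,
$$\mathcal E(\varphi)=\langle(I-Q^T)KF,\varphi\rangle_\nu\le\|F\|_2\|\varphi\|_2\le\|F\|_2^2/\lambda.$$
So $r$ contributes at most $\sigma\beta k\sqrt{3\kappa/2}\,\|F\|_2$. Adding the three errors proves the lemma. ∎

### Proof of Lemma 2

Let $X_0\sim\mu$ and $C_j=C(X_j,L_j)$. By the triangle inequality,
$$\sum_c\mathbb E|u_c(X_0)|\le\sigma\sum_{j=1}^T\sum_c\mathbb E\big|\mathbb E[Z_0\mathbf 1[C_j=c]\mid X_0]\big|=\sigma\sum_{j=1}^T\mathbb E\big|\mathbb E[Z_0\mid X_0,C_j]\big|.$$

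A law with mean $v$ has relative entropy at least $|v|^2/2$ with respect to $N(0,I)$. This is the Donsker–Varadhan inequality for the function $z\mapsto v\cdot z$. Since $Z_0$ is independent of $X_0$, the $j$th expectation on the right is at most $\sqrt{2I_j}$, where
$$I_j=I(Z_0;C_j\mid X_0)=I(Y_0;C_j\mid X_0)=I(Y_0;C_j)-I(X_0;C_j).$$
The last equality holds because $X_0\to Y_0\to C_j$ is a Markov chain.

By stationarity and data processing,
$$I(X_0;C_j)=I(X_1;C_{j+1})\ge I(Y_0;C_{j+1}).$$
Hence $I_j\le I(Y_0;C_j)-I(Y_0;C_{j+1})$, and $\sum_jI_j\le I(Y_0;C_1)\le\ln m$. Cauchy–Schwarz gives $\sum_j\sqrt{2I_j}\le\sqrt{2T\ln m}$. ∎

### Proof of Lemma 3

Put $B=W-A$ and $C=C_A$. Choose a loss $\psi$ for which the difference in (2) exceeds $\gamma$ in absolute value.

*Step 1: the field has a component along $B$.* Since $\|A\|_F\le2\sqrt k$, we have $\mathbb E|AX|^2\le4k$, so $\Pr[|AX|>R]\le\gamma/16$. When $|AX|\le R$, rounding moves $AX$ by at most $\gamma/16$. Write $WX=AX+BX$. Replacing $AX$ by $\rho(AX)$ then changes each of the two expectations in (2) by at most $\gamma/8$.

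Next let $\bar\psi$ be the convolution of $\psi$, in its first argument, with $N(0,s^2I_k)$, where $s=\gamma/(8\sqrt k)$. Replacing $\psi$ by $\bar\psi$ changes each expectation by at most another $\gamma/8$. The function $\bar\psi$ is a smooth loss whose Hessian has operator norm at most $\beta=1/s$.

For $c=(z_c,l_c)$, set $g_c(z)=\bar\psi(z_c+z,l_c)$. After the two replacements, the difference in (2) becomes a sum of covariances, so
$$\Big|\sum_c\mathrm{Cov}\big(\mathbf 1[C=c],\,g_c(BX)\big)\Big|>\gamma/2.$$
Apply Lemma 1 to each term. Since $\sum_c\|\mathbf 1[C=c]\|_2\le\sqrt m$, our choices of $\sigma$ and $T$ make the total error at most $\gamma/8+\gamma/8$. Because $|\nabla g_c|\le1$, it follows that
$$\sum_c\mathbb E|Bu_c(X)|\ge\gamma/4.\tag{5}$$

*Step 2: some root has a useful direction.* Put $\alpha=\gamma/(8\Lambda)=\eta\sqrt k$. We have $\Lambda\ge1$, so $\alpha<1$. Define
$$J(x)=\sum_c\big(|Bu_c(x)|-\alpha|u_c(x)|\big).$$
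By (5) and Lemma 2, $\mathbb EJ(X)\ge\gamma/8$. Bessel's inequality applied to (3) gives $|u_c(x)|\le\sigma T\le T$, so $J\le m\sqrt k\,T$. Hence $\Pr[J(X)\ge\gamma/16]\ge p$.

Except with probability $1/(40H)$, one of the $n$ roots therefore has $J(x)\ge\gamma/16$. Take the first such root. For some $c$, determined by that root,
$$|Bu_c(x)|\ge\alpha|u_c(x)|+\frac\gamma{16m}.$$

*Step 3: the estimate preserves this direction.* Conditionally on the roots, the corresponding estimate satisfies $\mathbb E|\hat u-u_c(x)|^2\le dT^2/N$. So $|\hat u-u_c(x)|\le\tau$, except with probability $1/(40H)$. In that case
$$|B\hat u|-\alpha|\hat u|\ge\frac\gamma{16m}-(\sqrt k+\alpha)\tau>0.$$
Thus $\hat u\ne0$, and $v=\hat u/|\hat u|$ satisfies $|Bv|>\eta\sqrt k$. Some $e\in\{\pm e_1,\dots,\pm e_k\}$ has $\langle e,Bv\rangle\ge\eta$. The child $A'=A+\eta ev^\top$ satisfies
$$\|W-A'\|_F^2=\|B\|_F^2-2\eta\langle e,Bv\rangle+\eta^2\le\|B\|_F^2-\eta^2.\qquad∎$$

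### Proof of Theorem 4

For the analysis, follow one branch from $A=0$. While $\Delta(W,A)>\gamma$, move to the first child that satisfies the conclusion of Lemma 3.

The current matrix depends only on $W$ and on earlier rounds, so the lemma applies to the fresh data of the next round. The probability of any failure is at most $1/20$. The quantity $\|W-A\|_F^2$ is initially at most $k$, and $H$ moves would make it negative. If no failure occurs, the branch therefore stops at a matrix with $\Delta(W,A)\le\gamma$.

Since $m\ge k/\gamma$, we have $\Lambda^2=O(\kappa\ln^2m)$ and $H=O(\kappa k^2\gamma^{-2}\ln^2m)$. The numbers $T$, $H$, $n$ and $N/d$ are all $(\kappa m)^{O(1)}$.

Each matrix has at most $2knm$ children, so $|\mathcal A|=e^{O(\mathcal K)}$. There are $O(HnNT)$ oracle calls, and processing one matrix takes time $d^2(\kappa m)^{O(1)}$. ∎

### Proof of Theorem 5

We obtain error $\mathrm{opt}+O(\varepsilon)$, which suffices after rescaling $\varepsilon$.

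Choose $h^*(x)=\Phi(\mathrm{sign}(Wx-\theta))$ with $\mathrm{err}(h^*)\le\mathrm{opt}+\varepsilon$, where $W$ has unit rows. Put $r=\varepsilon/k$ and $\gamma=\varepsilon r$. Define
$$E_l=\{z:\Phi(\mathrm{sign}(z-\theta))\ne l\},\qquad\psi(z,l)=\max\{0,\ r-\mathrm{dist}(z,E_l)\},$$
where the distance to the empty set is infinite. Then $\psi$ is a loss, and
$$\mathbf 1[z\in E_l]\ \le\ \psi(z,l)/r\ \le\ \mathbf 1[z\in E_l]+\sum_{i=1}^k\mathbf 1\big[|z_i-\theta_i|\le r\big].$$
By (F2), $\mathbb E\psi(WX,L)/r\le\mathrm{err}(h^*)+2\varepsilon$. If $\Delta(W,A)\le\gamma$, averaging over $\tilde X$ in (2) gives a fixed vector $\theta'$ such that
$$\mathrm{err}\big(x\mapsto\Phi(\mathrm{sign}(Ax-\theta'))\big)\le\mathrm{err}(h^*)+3\varepsilon.\tag{6}$$

Run Algorithm 1. On $M$ fresh examples, minimize the empirical error over $A\in\mathcal A$, $\theta'\in\mathbb R^k$ and the permitted functions $\Phi$. This class induces at most $|\mathcal A|(M+1)^k2^{2^k}$ labelings of $M$ points. By the VC inequality, some $M=\mathrm{poly}(\ln|\mathcal A|,2^k,1/\varepsilon)$ gives uniform accuracy $\varepsilon$ with probability $0.99$.

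To carry out the minimization, enumerate $A$ and the at most $(M+1)^k$ threshold patterns. If $\Phi$ is unrestricted, take the majority label in each of the $2^k$ cells.

Here $m=(k/\varepsilon)^{O(k)}$, so Theorem 4 and Appendix A give the stated costs. The total failure probability is at most $0.05+0.01+0.01$. ∎

## Appendix C: Eliminating the Poincaré Constant

In this appendix $k=1$, $\mu$ is isotropic and log-concave, and $\kappa$ is given by (F3). Let $\mathcal G$ be the set of $g\in C^2(\mathbb R)$ with $|g|,|g'|,|g''|\le1$.

**Lemma 7 (One test function).** *Let $\|F\|_4\le1$ and $\zeta,\delta\in(0,1/2)$. With $d\,(\kappa/\zeta\delta)^{O(1)}$ oracle calls, we can compute a subspace $V$ of dimension $(\kappa/\zeta\delta)^{O(1)}$ such that, with probability at least $1-\delta$,*
$$|\mathrm{Cov}(F,g(b\cdot X))|\le\zeta\qquad\text{for all }g\in\mathcal G\text{ and all }b\perp V\text{ with }|b|\le1.$$

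*Proof.* Take $\sigma=\zeta/(12\sqrt\kappa)$ and $T=\lceil2\kappa\sigma^{-2}\ln(4/\zeta)\rceil$. Write $u=u_F$ and $\Sigma=\mathbb E\,u(X)u(X)^\top$. By Lemma 1, it suffices to ensure that $b^\top\Sigma b\le\zeta^2/4$.

Draw $n$ roots $x_i$, and estimate each $u(x_i)$ by the average $\hat u_i$ over $N$ paths. Let $V$ be the span of the $\hat u_i$, and put $\Sigma_n=\frac1n\sum_iu(x_i)u(x_i)^\top$. For $b\perp V$ with $|b|\le1$,
$$b^\top\Sigma b\le\|\Sigma-\Sigma_n\|_F+\frac1n\sum_i|\hat u_i-u(x_i)|^2.\tag{7}$$

The path sum $\Xi=\sum_{j=1}^TF(X_j,L_j)$ has $\|\Xi\|_4\le T$. Bessel's inequality gives $|u(x)|^2\le\mathbb E[\Xi^2\mid X_0=x]$, so $\mathbb E|u(X)|^4\le T^4$. Consequently,
$$\mathbb E\|\Sigma-\Sigma_n\|_F^2\le\frac{T^4}n,\qquad \mathbb E|\hat u_i-u(x_i)|^2\le\frac{\mathbb E[|Z_0|^2\Xi^2]}N\le\frac{2dT^2}N.$$
Take $n=\lceil128T^4/(\delta\zeta^4)\rceil$ and $N=\lceil32dT^2/(\delta\zeta^2)\rceil$. By Markov's inequality, each term on the right of (7) exceeds $\zeta^2/8$ with probability at most $\delta/2$. ∎

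The next lemma is a moment-matching argument of the kind used in [13].

**Lemma 8 (Finitely many moments suffice).** *From $\gamma\in(0,1/2)$ one can compute an integer $D\ge1$ and $\zeta\in(0,1/2)$ with the following property. Suppose $a\perp b$, $|a|^2+|b|^2\le1$, and*
$$\big|\mathrm{Cov}\big(\mathbf 1[L=l](a\cdot X)^j,\ g(b\cdot X)\big)\big|\le\zeta$$
*for all $l\in\{\pm1\}$, $0\le j\le D$ and $g\in\mathcal G$. Then $\Delta(a+b,a)\le\gamma/2$.*

*Proof.* Both $S=(a+b)\cdot X$ and $\tilde S=a\cdot X+b\cdot\tilde X$ have second moment at most $1$. With $M=\sqrt{32/\gamma}$, each lies outside $[-M,M]$ with probability at most $\gamma/32$.

For a loss $\psi$, extend the restriction of $\psi(\cdot,l)$ to $[-M,M]$ by reflection. This gives a $4M$-periodic, $1$-Lipschitz function with values in $[0,1]$. Its Fejér mean of some order $J$, computable from $\gamma$, approximates it uniformly within $\gamma/32$. This trigonometric polynomial has coefficients of modulus at most $1$ and frequencies of modulus at most $\Omega=\max\{1,\pi J/2M\}$.

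Define
$$h_{l,t}(z)=\mathbb E\Big[\mathbf 1[L=l]\,e^{z\,a\cdot X}\big(e^{it\,b\cdot X}-\mathbb Ee^{it\,b\cdot X}\big)\Big].$$
Then $h_{l,t}(it)=\mathbb E\big[\mathbf 1[L=l](e^{itS}-e^{it\tilde S})\big]$. Hence
$$\Delta(a+b,a)\le\gamma/8+2(2J+1)\max_{l,\ |t|\le\Omega}|h_{l,t}(it)|.\tag{8}$$

By (F2), $\mathbb Ee^{|a\cdot X|/2}\le1+e<4$. So $h_{l,t}$ is analytic and bounded by $8$ on the strip $|\mathrm{Re}\,z|<1/2$. Applying the hypothesis to $\Omega^{-2}\cos(t\,\cdot)$ and $\Omega^{-2}\sin(t\,\cdot)$ gives
$$|h_{l,t}^{(j)}(0)|\le2\Omega^2\zeta\qquad(0\le j\le D).$$

The map $\omega\mapsto\frac2\pi\arctan\omega$ sends the unit disc onto this strip. It sends $0$ to $0$ and $i\tanh(\pi t/2)$ to $it$. Compose $h_{l,t}$ with this map. By Cauchy's estimate, all Taylor coefficients of the composition have modulus at most $8$. By the chain rule, those of order at most $D$ have total modulus at most $C_D\Omega^2\zeta$, where $C_D$ is computable from $D$.

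With $\varrho=\tanh(\pi\Omega/2)<1$, we obtain
$$|h_{l,t}(it)|\le C_D\Omega^2\zeta+\frac{8\varrho^{D+1}}{1-\varrho}.$$
Choose $D$ large and then $\zeta$ small, so that the right side of (8) is at most $\gamma/2$. ∎

### Proof of Theorem 6

Again it suffices to reach error $\mathrm{opt}+O(\varepsilon)$. Set $\gamma=\varepsilon^2$ and $H'=\lceil16/\gamma^2\rceil$, and take $D,\zeta$ from Lemma 8. Below, $f_1,f_2,f_3$ are computable functions of $\varepsilon$ alone.

*Stage 1: constructing a subspace.* Start with $U_0=\{0\}$. Given $U_i$ of dimension $n_i$, fix orthonormal coordinates on it. Consider all functions
$$(12D)^{-D}\,\mathbf 1[L=l]\cdot(\text{a monomial of degree at most }D\text{ in these coordinates}).$$
There are at most $2(n_i+1)^D$ of them. By (F2), every coordinate has $L^s$ norm at most $3s$ for integers $s\ge1$. Hölder's inequality then shows that each function has $L^4$ norm at most $1$.

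Apply Lemma 7 to each function, with accuracy $\zeta/(12D(n_i+1))^D$ and failure probability $1/(40H'(n_i+1)^D)$. Let $U_{i+1}$ be the sum of $U_i$ and the resulting subspaces. After $H'$ rounds, put $U=U_{H'}$. All applications succeed with probability at least $0.95$.

The dimensions satisfy $n_{i+1}+2\le(\kappa(n_i+2))^{f_1}$. Thus $\dim U\le(2\kappa)^{f_2}$, and this stage takes time $\mathrm{poly}(d)\,(2\kappa)^{O(f_2)}$.

*The subspace contains a good halfspace.* Let $w$ be the unit normal of a halfspace with error at most $\mathrm{opt}+\varepsilon$. The $H'$ subspaces $U_{i+1}\cap U_i^\perp$ are mutually orthogonal. So for some $i$ there is an orthogonal decomposition
$$w=a+v+b,\qquad a\in U_i,\qquad b\perp U_{i+1},\qquad |v|\le\gamma/4.$$
For $j\le D$, the monomial coefficients of $(a\cdot x)^j$ have absolute sum at most $(n_i+1)^D$. The hypothesis of Lemma 8 therefore holds, and $\Delta(a+b,a)\le\gamma/2$.

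Restoring $v$ changes each expectation in (2) by at most $\mathbb E|v\cdot X|\le\gamma/4$. Hence $\Delta(w,a)\le\gamma$. By (6), some halfspace that depends only on the projection $\Pi_UX$ has error at most $\mathrm{opt}+4\varepsilon$.

*Stage 2: learning in the subspace.* If $U=\{0\}$, choose the better constant classifier from a sample. Otherwise apply Theorem 5 to the pair $(\Pi_UX,L)$.

That learner accesses the distribution only through labeled samples and the denoising oracle. To denoise $y\in U$, sample $x$ from the density proportional to $\mu(x)e^{-|\Pi_Ux-y|^2/2\sigma^2}$, query its label, and return $\Pi_Ux$ with that label. Appendix A covers this sampler.

By (F1) and (F3), $\Pi_UX$ is isotropic and log-concave, and it satisfies (1) with constant
$$\kappa'=O(\ln(2\dim U))=O\big(f_2\ln\ln(16d)\big).$$
The two stages together therefore take time
$$\mathrm{poly}(d)\cdot\exp\!\big(f_3\,(\ln\ln(16d))^2\big)\le\mathrm{poly}(d)\cdot e^{f_3^2}\cdot e^{(\ln\ln(16d))^4}.$$
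The last factor is $O(d)$, and the degree of the polynomial does not depend on $\varepsilon$.

The output is a halfspace on $\mathbb R^d$ with error $\mathrm{opt}+O(\varepsilon)$. The failure probability is at most $0.05+0.01+0.1<1/4$. ∎
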